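# VARIABLE WEIGHTS WITH ARBITRARY HOLDING TIMES: AN EXACT CRITERION FOR SIMULTANEOUS PROJECTIONS AND WEIGHTED GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_n=P_C\sum_{i=1}^N\eta_i^{(n)}P_{C_i}x_{n-1}$ in real Hilbert spaces, with weights bounded away from zero. We determine the weight sequences for which the increments are square summable for all closed convex sets, however many times each weight vector is repeated. They are exactly the sequences that integrate all sequences of bounded 2-variation. The same condition characterizes an $O(1/n)$ bound on the tails of the sum for consistent problems. Finite $r$-variation with $r<2$ is sufficient, and finite 2-variation is not. If the $P_{C_i}$ are replaced by gradient steps of arbitrary nonnegative smooth convex functions, the exact condition is bounded variation. Sufficiency comes from a maximal regularity theorem for weighted sums of $p$-th powers of nonnegative convex functions, $p>1$. It covers the parabolic $p$-Laplace equation with a bounded, uniformly positive coefficient that is uniformly Hölder continuous in time with exponent above $1/2$.

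*Mathematics Subject Classification:* 47H09, 47J25, 47J35, 35K92.

*Keywords:* Variable weights, simultaneous projections, variational inequality, maximal regularity, 2-variation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $C\subset H$ we write $P_C$ for the metric projection and $N_C$ for the normal cone. We call $h:H\to[0,\infty)$ a *potential* if it is convex and has a 1-Lipschitz gradient. The mapping $S=I-\nabla h$ is then nonexpansive, and its fixed points are the minimizers of $h$. The main example is $h=\frac12d(\cdot,C)^2$, for which $S=P_C$.

Fix $N\ge2$ and weights such that
$$\sum_{i=1}^N\eta_i^{(n)}=1,\qquad \eta_i^{(n)}\ge\ell>0 .\tag{1.1}$$
Given mappings $S_1,\dots,S_N$, put $V_n=\sum_i\eta_i^{(n)}S_i$. Such combinations were used by Aharoni and Censor [2] for projections and by Acedo and Xu [1] for strict pseudo-contractions. Zhang, Zhao and Dong [17] coupled them with a system of variational inequalities through the scheme
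$$\begin{cases}y_n=P_C(x_n-\mu Bx_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_nI+(1-\delta_n)V_n\big)P_C(y_n-\lambda Ay_n).\end{cases}$$
Their strong convergence theorem asks of the weights only (1.1) and $\eta^{(n+1)}-\eta^{(n)}\to0$. It gives no rate.

We ask how much the weights can vary before the estimates known for constant weights are lost. To isolate their role, let $S_i=I-\nabla h_i$ with potentials $h_i$, and consider
$$x_n=P_CV_nx_{n-1},\qquad x_0\in C,\tag{1.2}$$
together with the flow
$$u'(t)+N_C(u(t))\ni V_nu(t)-u(t)\quad(n-1<t<n),\qquad u(0)=x_0.\tag{1.3}$$
For constant weights the following properties are classical [4, 5].

(A) $\sum_n\|x_n-x_{n-1}\|^2<\infty$.

(B) If the $h_i$ have a common zero in $C$, then $\sum_{k>n}\|x_k-x_{k-1}\|^2=O(1/n)$.

(C) $\int_0^\infty\|u'\|^2dt<\infty$.

For variable weights, (C) is a nonlinear form of J.-L. Lions' maximal regularity problem. For linear equations governed by symmetric forms, maximal regularity holds when the forms have bounded variation (Dier [7]). It also holds when they are Hölder continuous with exponent above $1/2$ (Ouhabaz and Spina [14]; see also Dier and Zacher [8]). Fackler [10] showed that exponent $1/2$ is insufficient. The classical nonlinear theory of Attouch and Damlamian [3] and Kenmochi [12] needs the weights to have at least bounded variation. We know of no earlier weakening of that requirement for energies as general as those below.

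For a family $\mu$ in a normed space, indexed by a subset of $\mathbb R$, let
$$\operatorname{var}_r(\mu)=\sup_{t_0<\dots<t_M}\Big(\sum_{n=1}^M\|\mu(t_n)-\mu(t_{n-1})\|^r\Big)^{1/r},\qquad \|\mu\|_*^2=\operatorname{var}_2(\mu)^2+\sup_t\|\mu(t)\|^2 .$$
The decisive quantity is
$$[\eta]=\sup\Big\{\sum_{n=1}^M\langle\eta(t_n)-\eta(t_{n-1}),\mu_{n-1}\rangle:\ t_0<\dots<t_M,\ \|(\mu_0,\dots,\mu_{M-1})\|_*\le1\Big\}.\tag{1.4}$$
It is the dual form of the $U^2$ norm of Koch and Tataru [13]; see Hadac, Herr and Koch [11] for the duality.

A *repetition* of a sequence is obtained by holding each term for a finite positive number of steps. Bounded variation and the hypotheses on the weights in [17] are unaffected by repetition.

We prove that each of (A), (B) and (C) holds for all projections $S_i$ and all repetitions if and only if $[\eta]<\infty$. For all potentials, the exact condition is bounded variation. The sufficiency of $[\eta]<\infty$ is proved for nonsmooth energies, a continuum of weights and a forcing term. We apply it to a viscosity iteration and to the $p$-Laplace equation. All our results concern operators of gradient type.

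## 2. Preliminaries

Let $\Xi$ be a $\sigma$-finite measure space. In (1.4) the weights take values in $L^\infty(\Xi)$, the test sequences take values in $L^1(\Xi)$, and $\langle\eta,\mu\rangle=\int\eta\mu$. The case (1.1) is $\Xi=\{1,\dots,N\}$ with counting measure. Restricting the index set does not increase $[\eta]$. Repetition does not change it, since terms with zero increment can be deleted.

**Lemma 2.1.** (i) *If $\mu$ is the concatenation of finite sequences $\mu^j$, then $\|\mu\|_*^2\le5\sum_j\|\mu^j\|_*^2$.*

(ii) *If $I_1,I_2,\dots$ are finite index sets with $\max I_j\le\min I_{j+1}$, then $\sum_j[\eta|_{I_j}]^2\le5[\eta]^2$. In particular, $\operatorname{var}_2(\eta)\le\sqrt5\,[\eta]$.*

*Proof.* Let $M_j=\max\|\mu^j\|$. An increment from block $j$ to another block $k$ has square at most $2M_j^2+2M_k^2$. In any partition, each block meets at most two such increments. This gives (i).

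For (ii), choose a nearly optimal test sequence on each $I_j$ and multiply it by $[\eta|_{I_j}]$. Concatenate these sequences, with zeros in the gaps, and apply (i). Two-point sets give the last assertion. □

**Lemma 2.2** ([16]; see [9] for Banach spaces)**.** *For $1\le r<2$ there is a constant $K_r$ such that all finite sequences in $L^\infty$ and $L^1$ satisfy*
$$\Big|\sum_n\langle\eta_n-\eta_{n-1},\mu_{n-1}-\mu_0\rangle\Big|\le K_r\operatorname{var}_r(\eta)\operatorname{var}_2(\mu).$$
*Consequently, $[\eta]\le(K_r+1)\operatorname{var}_r(\eta)$.*

We work in the following setting.

**(H)** The set $C\subset H$ is nonempty and convex, and $\varphi:C\to[0,\infty)$ is convex. The map $m:C\to L^1(\Xi)$ is nonnegative and convex for the almost everywhere order. For some $c\ge0$,
$$m\Big(\frac{x+y}2\Big)\le\frac{m(x)+m(y)}2-c\Big(\sqrt{m(x)}-\sqrt{m(y)}\Big)^2\qquad(x,y\in C).\tag{2.1}$$
For each $\eta\in L^\infty$ with $\ell\le\eta\le1$, the function $\Phi_\eta=\varphi+\langle\eta,m\rangle$, extended by $+\infty$ outside $C$, is lower semicontinuous.

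Put $E=\varphi+\|m\|_1$ and $\psi=\sqrt m\in L^2(\Xi)$. Then $\ell E\le\Phi_\eta\le E$.

**Lemma 2.3.** *Let $1<p<\infty$. The $p$-th power of a nonnegative convex function satisfies (2.1) with a constant $c=c(p)>0$.*

*Proof.* By monotonicity and homogeneity of $s\mapsto s^p$, it suffices to bound
$$\frac{(1+s^p)/2-((1+s)/2)^p}{(1-s^{p/2})^2}$$
from below on $[0,1)$. This quotient is positive and continuous, and it tends to $(p-1)/(2p)$ as $s\to1$. □

Let $\ell\le\eta^{(n)}\le1$, $\Phi_n=\Phi_{\eta^{(n)}}$, $\gamma_n>0$, $b_n\in H$ and $x_0\in C$. We consider the implicit scheme
$$x_n=(I+\gamma_n\partial\Phi_n)^{-1}(x_{n-1}+\gamma_nb_n)\tag{2.2}$$
and the explicit scheme
$$x_n=P_C\big(x_{n-1}-\gamma_n\nabla\widetilde\Phi_n(x_{n-1})+\gamma_nb_n\big).\tag{2.3}$$
In (2.3) we assume that $C$ is closed and that $\Phi_n$ agrees on $C$ with a convex function $\widetilde\Phi_n$ on $H$ whose gradient is $1/\gamma_n$-Lipschitz. Thus (1.2) is (2.3) with $m=(h_1,\dots,h_N)$, $\varphi=0$, $\gamma_n=1$ and $b_n=0$. Write
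$$D_n=\frac{\|x_n-x_{n-1}\|^2}{\gamma_n},\qquad B_n=\gamma_n\|b_n\|^2,\qquad g_n=b_n-\frac{x_n-x_{n-1}}{\gamma_n}.$$

**Lemma 2.4.** *For either scheme there is $\zeta_n\in L^2(\Xi)$ such that*
$$2\ell c\|\psi(y)-\zeta_n\|^2\le\Phi_n(y)-\Phi_n(x_n)+\langle g_n,x_n-y\rangle+\tfrac12D_n\qquad(y\in C).\tag{2.4}$$
*In particular, if $\gamma_n=1$, then*
$$\Phi_n(x_n)\le\Phi_n(y)+\tfrac12\|x_{n-1}-y\|^2-\tfrac12\|x_n-y\|^2+\langle b_n,x_n-y\rangle.\tag{2.5}$$

*Proof.* Let $g\in\partial\Phi_n(x)$. The subgradient inequality at the midpoint of $x$ and $y$, combined with (2.1), gives
$$\Phi_n(y)\ge\Phi_n(x)+\langle g,y-x\rangle+2\ell c\|\psi(y)-\psi(x)\|^2 .$$
For (2.2), take $x=x_n$ and $g=g_n$. For (2.3), take $x=x_{n-1}$ and $g=\nabla\widetilde\Phi_n(x_{n-1})$, and use
$$\Phi_n(x_n)\le\Phi_n(x_{n-1})+\langle g,x_n-x_{n-1}\rangle+\tfrac12D_n,\qquad g_n-g\in N_C(x_n).\qquad\square$$

**Lemma 2.5.** *Suppose that one weight vector is held for $T$ steps of (1.2), or for time $T$ in (1.3). Let $\Phi$ be the corresponding weighted potential, and let $x,x'$ be the initial and final points. Let $D$ be the sum of the squared increments, or $\int\|u'\|^2$, over this period. Then:*

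(i) $\|x'-x\|^2\le TD\le2T(\Phi(x)-\Phi(x'))$;

(ii) $\Phi(x')\le\Phi(y)+\|x-y\|^2/(2T)$ *for all $y\in C$;*

(iii) $D\ge\Phi(x)-\Phi(x')-2\varepsilon^2$ *if $\Phi$ is $\varepsilon$-Lipschitz on $C$.*

*Proof.* For the flow, use $D=\Phi(x)-\Phi(x')$ and $\frac12\frac d{dt}\|u-y\|^2\le\Phi(y)-\Phi(u)$; see [5, Chapter III].

For the iteration, (2.5) with $y=x_{n-1}$ gives $\frac12D_n\le\Phi(x_{n-1})-\Phi(x_n)$. This proves (i), and summing (2.5) proves (ii). It also shows that a step has length at most $2\varepsilon$, so the first step lowers $\Phi$ by at most $2\varepsilon^2$. For the later steps put $V=I-\nabla\Phi$. Since $x_n=P_CVx_{n-1}$,
$$\Phi(x_n)-\Phi(x_{n+1})\le\langle x_n-Vx_n,x_n-x_{n+1}\rangle\le\langle Vx_{n-1}-Vx_n,x_n-x_{n+1}\rangle\le\sqrt{D_nD_{n+1}}.$$
Summation gives (iii). □

**Lemma 2.6** ([15])**.** *Let $s_n\ge0$ satisfy $s_n\le(1-\tau_n)s_{n-1}+\tau_n\sigma_n$, where $\tau_n\in(0,1]$, $\sum\tau_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

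## 3. Main Results

We begin with the maximal regularity estimate.

**Theorem 3.1.** *Assume (H) with $c>0$. Let the weights satisfy $\ell\le\eta\le1$ and $[\eta]<\infty$, and let $x_0\in C$. There is $K_0$, depending only on $c$ and $\ell$, such that the following hold with $K=\exp(K_0(1+[\eta]^2))$.*

(i) *Every sequence generated by (2.2) or (2.3) satisfies*
$$\sup_nE(x_n)+\sum_nD_n\le K\Big(E(x_0)+\sum_nB_n\Big).\tag{3.1}$$

(ii) *If $\eta$ is indexed by $[0,T]$ and $b\in L^2(0,T;H)$, there is a unique $u\in H^1(0,T;H)$ with $u(0)=x_0$ and $u'+\partial\Phi_{\eta(t)}(u)\ni b$ almost everywhere. Moreover,*
$$\sup_tE(u(t))+\int_0^T\|u'\|^2\le K\Big(E(x_0)+\int_0^T\|b\|^2\Big).$$

*Proof.* For (i) it suffices to treat finitely many steps $1\le n\le M$. Put
$$m_n=m(x_n),\qquad\psi_n=\psi(x_n),\qquad P=\max_{0\le n\le M}\|\psi_n\|,\qquad Y=\operatorname{var}_2(\psi_0,\dots,\psi_M).$$
The Cauchy–Schwarz inequality gives $\|m_k-m_n\|_1\le2P\|\psi_k-\psi_n\|$. Hence
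$$\operatorname{var}_2(m)\le2PY,\qquad\|m\|_*\le2PY+P^2.\tag{3.2}$$

**Step 1: The energy identity.**

Let $d_n=\Phi_n(x_{n-1})-\Phi_n(x_n)$ and $e_n=d_n+2B_n$. Taking $y=x_{n-1}$ in (2.4) gives
$$d_n\ge\tfrac12D_n-\sqrt{B_nD_n}\ge\tfrac14D_n-B_n.$$
Therefore
$$e_n\ge B_n+\tfrac14D_n,\qquad|d_n|\le e_n,\qquad\gamma_n\|g_n\|^2\le5e_n.\tag{3.3}$$
For $1\le t\le M$, summation yields
$$\Phi_t(x_t)+\sum_{n\le t}e_n=\Phi_1(x_0)+2\sum_{n\le t}B_n+\sum_{k=1}^{t-1}\langle\eta^{(k+1)}-\eta^{(k)},m_k\rangle.\tag{3.4}$$

**Step 2: We show that**
$$\ell cY^2\le15\sum_{n=1}^Me_n+7[\eta]PY.\tag{3.5}$$

Fix $0\le s<t\le M$, and put $\mathcal E=\sum_{s<n\le t}e_n$ and $\Gamma=\sum_{s<n\le t}\gamma_n$. Choose $\sigma\in(s,t]$ with $e_\sigma/\gamma_\sigma\le\mathcal E/\Gamma$. By (3.3), for $j\in\{s,t\}$,
$$\|g_\sigma\|^2\le5\mathcal E/\Gamma,\qquad\|x_\sigma-x_j\|^2\le4\Gamma\mathcal E,\qquad D_\sigma\le4\mathcal E .$$
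Thus (2.4) gives
$$2\ell c\|\psi_j-\zeta_\sigma\|^2\le\Phi_\sigma(x_j)-\Phi_\sigma(x_\sigma)+7\mathcal E .$$
Summation by parts shows that
$$\Phi_\sigma(x_s)-\Phi_\sigma(x_\sigma)=\sum_{s<n\le\sigma}d_n+\sum_{s<k<\sigma}\langle\eta^{(k+1)}-\eta^{(k)},m_s-m_k\rangle,$$
$$\Phi_\sigma(x_t)-\Phi_\sigma(x_\sigma)=-\sum_{\sigma<n\le t}d_n+\sum_{\sigma\le k<t}\langle\eta^{(k+1)}-\eta^{(k)},m_k-m_t\rangle .$$
Define $\mu_k=m_s-m_k$ for $s\le k<\sigma$, and $\mu_k=m_k-m_t$ for $\sigma\le k<t$. Adding the inequalities for $j=s$ and $j=t$, we obtain
$$\ell c\|\psi_t-\psi_s\|^2\le15\mathcal E+\sum_{s<k<t}\langle\eta^{(k+1)}-\eta^{(k)},\mu_k\rangle .$$

The two blocks of $\mu$ have squared $*$-norms at most $2\operatorname{var}_2(m|_{[s,\sigma]})^2$ and $2\operatorname{var}_2(m|_{[\sigma,t]})^2$. Now sum over the intervals $[s,t]$ of a partition of $[0,M]$. By Lemma 2.1(i), all the blocks together form one test sequence with $\|\mu\|_*^2\le10\operatorname{var}_2(m)^2$. Since $2\sqrt{10}<7$, (1.4) and (3.2) give (3.5).

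**Step 3: Proof of (i) when $[\eta]$ is small.**

Put $Z=\max_{0\le n\le M}E(x_n)+\sum e_n$ and $Z_0=E(x_0)+2\sum B_n$. Then $P^2\le Z$. If $[\eta]\le1$, inequality (3.5) implies $Y^2\le K_1Z$. By (3.4) and (3.2),
$$Z\le\frac2\ell\Big(Z_0+[\eta](2PY+P^2)\Big)\le\frac2\ell Z_0+K_2[\eta]Z,$$
where $K_1$ and $K_2$ depend only on $c$ and $\ell$. Hence $Z\le4Z_0/\ell$ whenever $[\eta]\le\varepsilon_0:=\min\{1,1/(2K_2)\}$.

**Step 4: Proof of (i) in general.**

Working from left to right, cut $\{1,\dots,M\}$ into maximal consecutive blocks $I_j$ with $[\eta|_{I_j}]\le\varepsilon_0$. A single index always qualifies. Every block but the last exceeds $\varepsilon_0$ once the next index is added to it. By Lemma 2.1(ii), there are at most $1+5[\eta]^2/\varepsilon_0^2$ blocks. Applying Step 3 to them in succession proves (3.1).

**Step 5: Proof of (ii).**

Since $\operatorname{var}_2(\eta)<\infty$, the function $\eta$ has one-sided limits everywhere. For $\varepsilon>0$ we can therefore choose a partition of mesh at most $\varepsilon$ such that $\eta$ oscillates by at most $\varepsilon$ on each open subinterval. Run (2.2) with the interval lengths as $\gamma_n$, the midpoint values as $\eta^{(n)}$, and the means of $b$ as $b_n$.

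Let $u_\varepsilon$ be the piecewise affine interpolant of the $x_n$. Let $\bar u_\varepsilon$, $b_\varepsilon$ and $g_\varepsilon=b_\varepsilon-u_\varepsilon'$ be the piecewise constant interpolants. By (i), $E(\bar u_\varepsilon)$ is uniformly bounded, $u'_\varepsilon$ is bounded in $L^2$, and $u_\varepsilon-\bar u_\varepsilon\to0$ uniformly. Also $b_\varepsilon\to b$ in $L^2$.

Because $|\Phi_\eta-\Phi_{\eta'}|\le\|\eta-\eta'\|_\infty E$ on $C$, the subgradient inequalities give
$$\langle g_\varepsilon-g_{\varepsilon'},\bar u_\varepsilon-\bar u_{\varepsilon'}\rangle\ge-O(\varepsilon+\varepsilon')\quad\text{a.e.}$$
Integration shows that $u_\varepsilon$ is uniformly Cauchy. Its limit $u$ belongs to $H^1$ and satisfies the stated bound by lower semicontinuity. For $y\in C$ and $s<t$, Fatou's lemma gives
$$\int_s^t\Phi_{\eta(\tau)}(u(\tau))\,d\tau\le\int_s^t\Big(\Phi_{\eta(\tau)}(y)+\langle b-u',u-y\rangle\Big)d\tau .$$
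Let $s$ be a Lebesgue point of $b-u'$ at which $\eta$ is continuous. Dividing by $t-s$ and letting $t\downarrow s$, we get $b(s)-u'(s)\in\partial\Phi_{\eta(s)}(u(s))$. Uniqueness follows from monotonicity. □

The next theorem shows that the hypothesis on the weights is exact, sequence by sequence.

**Theorem 3.2.** *Let $N\ge2$, and let $\eta$ satisfy (1.1). Say that a property holds **universally** for a class of potentials if it holds for every $H$, every nonempty closed convex $C$, every $x_0\in C$, all $h_1,\dots,h_N$ in the class, and every repetition of $\eta$.*

(i) *For the potentials $\frac12d(\cdot,C_i)^2$, with $C_i$ nonempty, closed and convex, each of (A), (B) and (C) holds universally if and only if*
$$[\eta]<\infty .$$

(ii) *For the class of all potentials, each of (A), (B) and (C) holds universally if and only if*
$$\sum_n\|\eta^{(n+1)}-\eta^{(n)}\|<\infty .$$

*When the respective condition holds, every common zero $x^*\in C$ of the $h_i$ satisfies*
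$$\sum_{i=1}^Nh_i(x_n)+\sum_{k>n}\|x_k-x_{k-1}\|^2\le\frac{K'\|x_0-x^*\|^2}n,\tag{3.6}$$
*with $K'$ depending only on $\eta$. When it fails, there are counterexamples in a separable space. In case (i), their sets $C_i$ are affine subspaces.*

*Proof.* **Step 1: Sufficiency.**

In case (i), Lemma 2.3 and Theorem 3.1 give (3.1), (A) and (C). In case (ii), bound the last sum in (3.4) by $\sum_k\|\eta^{(k+1)}-\eta^{(k)}\|_\infty E(x_k)$. The discrete Gronwall inequality then gives (3.1). The same classical argument, applied to the points $u(n)$, gives (C).

Summing (2.5) with $y=x^*$ produces an index $k\le n$ with $E(x_k)\le\|x_0-x^*\|^2/(2\ell n)$. Applying (3.1) from this index proves (3.6), and hence (B).

**Step 2: A planar model.**

Suppose that the relevant condition fails. It then fails for some coordinate, say $\eta_1$, and for every tail of that coordinate. We will take $h_2=\dots=h_N$, so that only the pair $(\eta_1,1-\eta_1)$ matters. Put $p=2$ in case (i) and $p=1$ in case (ii). On $[0,\infty)^2$ define
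$$Q_a(y,z)=\frac{ay^p+(1-a)z^p}p .$$

A *plan* consists of:

- terms $a_0,\dots,a_M$ taken in order from the sequence $\eta_1$;
- vectors $v_0,\dots,v_M\in(0,\infty)^2$;
- sets $W_0,\dots,W_M$, totally ordered by inclusion, with $W_0=\{v_0,\dots,v_M\}$ and $\{v_{n-1},v_n\}\subset W_n\subset W_0$ for $n\ge1$.

We require that
$$\langle\nabla Q_{a_n}(v_n),w-v_n\rangle>0\qquad(w\in W_n\setminus\{v_n\},\ 0\le n\le M).\tag{3.7}$$
The *yield* of the plan is $G/Q$, where
$$Q=Q_{a_0}(v_0),\qquad G=Q_{a_M}(v_M)+\sum_{n=1}^M\big(Q_{a_n}(v_{n-1})-Q_{a_n}(v_n)\big).$$
Steps 3 and 4 show that (A), (B) and (C) fail if every tail of $\eta_1$ admits plans of arbitrarily large yield. Steps 5–7 construct such plans.

**Step 3: Realizing a plan.**

Enumerate $W_0=\{w_1,\dots,w_{r-1}\}$ so that every $W_n$ is an initial segment, and put $w_r=0$. Let $\Delta$ be the set of probability vectors in $\mathbb R^r$, and write $v(\pi)=\sum_k\pi_kw_k$. For a large integer $L$ define
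$$C=\{(L\pi_1,L^2\pi_2,\dots,L^r\pi_r,0):\pi\in\Delta\}\subset\mathbb R^{r+1}.$$
On $C$, the two entries of $v(\pi)$ are linear forms $\langle z_i,x\rangle$. Here $\|z_i\|=O(1/L)$, and $z_i$ is orthogonal to the last basis vector $\mathbf e$.

If $p=2$, let $C_i$ be the hyperplane through $0$ with unit normal $z_i+\sqrt{1-\|z_i\|^2}\,\mathbf e$, and put $h_i=\frac12d(\cdot,C_i)^2$. If $p=1$, put
$$h_i(x)=\sqrt{\langle z_i,x\rangle^2+L^{-2}}-L^{-1}.$$
This is a potential for large $L$, because its Hessian has norm at most $L\|z_i\|^2$.

In both cases $ah_1+(1-a)h_2=Q_a(v(\pi))+o(1)$ uniformly on $C$, and this function is $O(1/L)$-Lipschitz on $C$. The vertex $x^*$ with $\pi_r=1$ is a common zero of the $h_i$.

By Lemma 2.5(i), a bounded number of steps with arbitrary weights changes $\pi$ by $o(1)$. Next consider a *phase of level $j$*, in which a weight $a$ is held for $L^{2j+1}$ steps. Suppose that its initial and final coordinates tend to $\pi$ and $\pi'$ as $L\to\infty$. We claim that
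$$\pi'\ \text{ minimizes }\ Q_a(v(\cdot))\ \text{ on }\ \{\pi''\in\Delta:\pi''_k=\pi_k\text{ for }k>j\}.\tag{3.8}$$
Indeed, by Lemma 2.5(i), the coordinates with $k>j$ move by $O(L^{-1/2})$. Every competitor $\pi''$ is a limit of vectors that agree with the initial vector in those coordinates. The corresponding points of $C$ lie within $O(L^j)$ of the initial point. Lemma 2.5(ii) now proves (3.8). By Lemma 2.5(iii), the squared increments of the phase sum to at least
$$Q_a(v(\pi))-Q_a(v(\pi'))-o(1).\tag{3.9}$$

Let $x_0$ be the vertex belonging to $v_0$. The weights preceding $a_0$ may have any prescribed holding times. Later weights that do not belong to the plan are used once. Apart from these steps, proceed as follows.

1. Hold $a_0$ for $\lceil L^{2r}/(8Q)\rceil$ steps, and let $n_*$ be the index reached.
2. For $n=0,\dots,M$, run a phase of level $|W_n|$ with weight $a_n$.
3. Run a phase of level $r$ with weight $a_M$.

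Pass to a subsequence of $L$ along which the coordinates at the ends of all these periods converge. By Lemma 2.5(i), the limiting value $s$ of $\pi_r$ at time $n_*$ is at most $1/2$.

By (3.7), the only minimizer of $Q_{a_n}(v(\cdot))$ among probability vectors supported on $W_n$ is the point mass at $v_n$. Since $Q_a$ is homogeneous and $v_{n-1}\in W_n$, induction with (3.8) shows that the limit after the phase with weight $a_n$ has mass $1-s$ at $v_n$ and mass $s$ at $w_r$. The last phase brings the energy to zero in the limit.

Let $D$ be the sum of the squared increments after $n_*$. By (3.9), $D\ge(1-s)^pG-o(1)$. For a suitably large $L$ we therefore have
$$D\ge G/5,\qquad E(x_0)\le NQ/\ell,\qquad\|x_0-x^*\|^2\le2L^{2r}\le16Qn_* .\tag{3.10}$$
The dynamics entered only through Lemma 2.5, so the same conclusion holds for the flow.

**Step 4: Combining the finite examples.**

Use plans from later and later tails, each time keeping the holding times already chosen. By (3.10), we obtain one repetition of $\eta$ and a sequence of examples. After translating so that $x_0=0$, the $j$-th example satisfies
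$$D\ge2^jE(0),\qquad n_*D\ge j2^j\|x^*\|^2 .$$
Replacing $C$ by $\varrho C$ and $h_i$ by $\varrho^2h_i(\cdot/\varrho)$ preserves both classes of potentials. It multiplies $D$, $E(0)$ and $\|x^*\|^2$ by $\varrho^2$.

First scale the $j$-th example so that $E(0)=2^{-j}$. In the Hilbert direct sum, take the product of the constraint sets and the sums of the potentials. These sums are potentials, since every potential satisfies $\|\nabla h(0)\|^2\le2h(0)$ and $h(x)\le2h(0)+\|x\|^2$. For $p=2$ they are half the squared distances to nonempty closed affine subspaces. The dynamics acts componentwise, and each component contributes at least $1$. Thus (A) fails, and the construction for the flow disproves (C).

Alternatively, scale so that $\|x^*\|^2=2^{-j}$. Then $h_i(0)\le2^{-j-1}$, so the direct sum is again well defined, and now it has a common zero in $C$. It satisfies $\sup_nn\sum_{k>n}\|x_k-x_{k-1}\|^2=\infty$. Thus (B) fails.

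**Step 5: Plans in case (ii).**

For both values of $p$, we specify $v_n$ by two numbers $J_n$ and $\mu_n$:
$$v_n=\Big(\big(J_n+(1-a_n)\mu_n\big)^{1/p},\ \big(J_n-a_n\mu_n\big)^{1/p}\Big).$$
Direct calculation gives
$$R(k,n):=p\big(Q_{a_n}(v_k)-Q_{a_n}(v_n)\big)=J_k-J_n+\mu_k(a_n-a_k),\tag{3.11}$$
$$\frac GQ=1+\frac1{J_0}\sum_{n=1}^M\mu_{n-1}(a_n-a_{n-1}).\tag{3.12}$$

Let $p=1$. From any tail we can select $a_0,\dots,a_M$ whose increments are nonzero, alternate in sign, and have arbitrarily large total variation $\Theta$. Let $\mu_n=\pm1$ alternate, with $\mu_0=\operatorname{sign}(a_1-a_0)$. For $\theta\in(0,1)$ put
$$J_n=1+\theta\sum_{j\le n}|a_j-a_{j-1}|,\qquad W_n=\{v_k:k\ge n-1\}.$$
Then $R(n-1,n)=(1-\theta)|a_n-a_{n-1}|>0$. For $k>n$, the identity $\mu_k(a_k-a_{k-1})=-|a_k-a_{k-1}|$ gives
$$R(k,n)\ge2|a_k-a_{k-1}|-(1-\theta)\Theta .$$
This is positive when $\theta$ is close to $1$. As $Q_a$ is linear, (3.7) holds. The yield is $1+\Theta$.

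**Step 6: A criterion for plans in case (i).**

Let $p=2$ and fix a tail. From now on, implied constants may depend on $\eta$ and on this tail, but not on the plan. We show that it suffices to find $J_n,\mu_n=O(1)$ for which the sum in (3.12) is arbitrarily large and
$$R(k,n)\ge0,\qquad(\mu_k-\mu_n)^2=O(R(k,n))\tag{3.13}$$
for all pairs $(k,n)$ needed in (3.7).

Add a large constant $B$ to every $J_n$. This leaves $R$ unchanged, and the squared entries of the $v_n$ become at least $B/2$. Give $\mathbb R^2$ the inner product $\langle\cdot,\cdot\rangle_n$ with weights $a_n$ and $1-a_n$. The difference of the entrywise squares of $v_k$ and $v_n$ has squared norm
$$R(k,n)^2+a_n(1-a_n)(\mu_k-\mu_n)^2=O(R(k,n)).$$
Hence $\|v_k-v_n\|_n^2=O(R(k,n)/B)$. This is at most $\frac12R(k,n)$ for a fixed large $B$. It follows that
$$2\langle v_n,v_k-v_n\rangle_n=R(k,n)-\|v_k-v_n\|_n^2\ge\|v_k-v_n\|_n^2,$$
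which gives (3.7). By (3.12), the yields are unbounded.

If $\operatorname{var}_2(\eta_1)=\infty$, take $W_n=W_0$, $\mu_n=-a_n/2$ and $J_n=-a_n^2/4$. Then $R(k,n)=(\mu_k-\mu_n)^2$ for all $k,n$. The sum in (3.12) equals $\frac14\sum(a_n-a_{n-1})^2+O(1)$, which can be made arbitrarily large.

**Step 7: The case $\operatorname{var}_2(\eta_1)<\infty$ and $[\eta_1]=\infty$.**

The sequence $\eta_1$ now converges and is not eventually constant. In the given tail fix a term $a_0$ different from the limit. Then pass to a later tail on which $\eta_1-a_0$ has constant sign and is bounded away from zero.

Let $\Theta$ be large. Choose $a_1,\dots,a_M$ in the later tail, and real numbers $\kappa_1,\dots,\kappa_M$, with
$$\|\kappa\|_*\le1,\qquad\sum_{n=2}^M\kappa_{n-1}(a_n-a_{n-1})\ge\Theta .$$
Put
$$\tau_n=\operatorname{var}_2(a_1,\dots,a_n)^2+\operatorname{var}_2(\kappa_1,\dots,\kappa_n)^2+\frac{n-1}M,\qquad t_n=\tau_n/\tau_M .$$
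Then $|a_n-a_k|^2+|\kappa_n-\kappa_k|^2=O(|t_n-t_k|)$. The piecewise affine interpolants $a(t)$ and $\kappa(t)$ on $[0,1]$ therefore have $\frac12$-Hölder constants $O(1)$. Every function $\mu$ with $\frac12$-Hölder constant $O(1)$ satisfies
$$\sum_{n=2}^M\mu(t_{n-1})(a_n-a_{n-1})=\int_0^1\mu\,da+O(1),\tag{3.14}$$
because the error on each subinterval is $O(t_n-t_{n-1})$.

We now replace $\kappa$ by a function that contributes positively at every scale, following Ciesielski's description of Hölder functions [6]. For a dyadic interval $I$, let $\Lambda_I$ be the tent function of height one on $I$. Choose signs $\epsilon_I$ so that
$$\beta_I:=\epsilon_I|I|^{1/2}\int\Lambda_I\,da\ge0,$$
and define
$$\mu=\sum_I\epsilon_I|I|^{1/2}\Lambda_I .$$
Each generation of intervals contributes $O(|I|^{1/2}\min\{1,|t-s|/|I|\})$ to $\mu(t)-\mu(s)$. Hence $\mu=O(1)$, and its $\frac12$-Hölder constant is $O(1)$.

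The uniformly convergent Faber–Schauder expansion writes $\kappa$ as an affine function plus $\sum c_I\Lambda_I$. Here $c_I$ is the value of $\kappa$ at the midpoint of $I$ minus the mean of its values at the endpoints, so $c_I=O(|I|^{1/2})$. The affine part contributes $O(1)$ to $\int\kappa\,da$. By (3.14),
$$\Theta=O\Big(1+\sum_I\beta_I\Big)=O\Big(1+\int_0^1\mu\,da\Big).\tag{3.15}$$

Next put
$$q_I(t)=\epsilon_I|I|^{1/2}\int_0^t\Lambda_I\,da-\beta_I\frac{|I\cap[0,t]|}{|I|},\qquad q=\sum_Iq_I .$$
The function $q_I$ vanishes outside the interior of $I$, and integration by parts gives $q_I=O(|I|)$. Thus $q=O(1)$. For $s<t$, set
$$r_I=q_I(s)-q_I(t)+\epsilon_I|I|^{1/2}\Lambda_I(s)\big(a(t)-a(s)\big).$$
This vanishes unless $s$ or $t$ is interior to $I$, which happens for at most two intervals in each generation. Moreover,
$$r_I=\beta_I\frac{|I\cap[s,t]|}{|I|}-\epsilon_I|I|^{1/2}\int_s^t\big(a(t)-a(\tau)\big)\Lambda_I'(\tau)\,d\tau .$$
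The first term is nonnegative. The second is $O\big(|I|^{1/2}(t-s)^{1/2}\min\{1,(t-s)/|I|\}\big)$. Summing over the generations, we find
$$q(s)-q(t)+\mu(s)\big(a(t)-a(s)\big)\ge-O(t-s).$$

For $n\ge1$ define $\mu_n=\mu(t_n)$ and $J_n=q(t_n)-K_3t_n$. If the constant $K_3$ is large enough, then
$$R(k,n)\ge(\mu_k-\mu_n)^2\qquad(1\le k<n).$$
By (3.11), we can choose $J_0=O(1)$ so that $R(k,0)\ge1$ for all $k\ge1$. Since $a_n-a_0$ has constant sign and is bounded away from zero, we can then choose $\mu_0=O(1)$ so that $R(0,n)\ge1$ for all $n\ge1$.

Take $W_n=\{v_0,\dots,v_n\}$ for $n\ge1$. We have verified (3.13) for every pair needed in (3.7). By (3.14) and (3.15), the sum in (3.12) tends to infinity with $\Theta$. Step 6 finishes the proof. □

Two applications of Theorem 3.1 follow. The first gives a rate for a viscosity iteration of the kind studied in [17], with one variational inequality.

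**Corollary 3.3.** *Let $C,C_1,\dots,C_N$ be nonempty closed convex sets. Let $A=\nabla h_0$ be $\alpha$-inverse-strongly monotone on $H$, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. Assume that*
$$\Omega=\Big\{x\in C\cap\bigcap_iC_i:\ \langle Ax,y-x\rangle\ge0\text{ for all }y\in C\Big\}$$
*is nonempty. Let $\eta$ satisfy (1.1) and $[\eta]<\infty$, and let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$. For $0<\delta<1$, $0<\lambda\le\delta\alpha$ and $x_0\in C$, define*
$$\begin{cases}T_n=\delta I+(1-\delta)\sum_i\eta_i^{(n)}P_{C_i}-\lambda A,\\ x_n=P_C\big(\frac1nf(x_{n-1})+(1-\frac1n)T_nx_{n-1}\big).\end{cases}$$
*Then $x_n$ converges strongly to the unique point $\bar x=P_\Omega f(\bar x)$, and*
$$h_0(x_n)-\min_Ch_0+\sum_id(x_n,C_i)^2+\sum_{k>n}\|x_k-x_{k-1}\|^2=O(1/n).$$

*Proof.* Take $\varphi=\lambda(h_0-\min_Ch_0)$ and $m_i=\frac{1-\delta}2d(\cdot,C_i)^2$. Then $\Omega$ is the zero set of $E$, and $T_n=I-\nabla\widetilde\Phi_n$ with a 1-Lipschitz gradient. We have $\bar x=P_C(\frac1n\bar x+(1-\frac1n)T_n\bar x)$. Firm nonexpansiveness of $P_C$ therefore gives
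$$\|x_n-\bar x\|^2\le\Big(1-\frac{1-\rho}n\Big)\|x_{n-1}-\bar x\|\,\|x_n-\bar x\|+\frac1n\langle f(\bar x)-\bar x,x_n-\bar x\rangle.\tag{3.16}$$
Hence $\{x_n\}$ is bounded, and it satisfies (2.3) with $\gamma_n=1$ and $\|b_n\|=O(1/n)$.

Summing (2.5) with $y=\bar x$ over $(n/2,n]$ yields an index $k$ in this range with $E(x_k)=O(1/n)$. Estimate (3.1), applied from $k$, proves the rate. All weak cluster points thus lie in $\Omega$, so $\limsup\langle f(\bar x)-\bar x,x_n-\bar x\rangle\le0$. Bound the product in (3.16) by half the sum of the squares and apply Lemma 2.6. This gives $x_n\to\bar x$. □

**Corollary 3.4.** *Let $\Xi\subset\mathbb R^d$ be bounded and open, and let $1<p<\infty$. Suppose that $\eta:[0,T]\to L^\infty(\Xi)$ satisfies $0<\ell\le\eta\le1$ and has finite $r$-variation for some $r<2$. This includes every $\eta\in C^\theta([0,T];L^\infty)$ with these bounds and $\theta>1/2$. Then, for $u_0\in W_0^{1,p}\cap L^2$ and $b\in L^2((0,T)\times\Xi)$, the Dirichlet problem*
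$$\partial_tu-\operatorname{div}\big(\eta\,|\nabla u|^{p-2}\nabla u\big)=b,\qquad u(0)=u_0,$$
*has a unique solution in $H^1(0,T;L^2)\cap L^\infty(0,T;W_0^{1,p})$.*

*Proof.* Take $H=L^2$, $C=W_0^{1,p}\cap L^2$, $\varphi=0$ and $m(u)=|\nabla u|^p/p$. Lower semicontinuity follows from Poincaré's inequality and the reflexivity of $W_0^{1,p}$. Apply Lemmas 2.2 and 2.3 and Theorem 3.1(ii). □

**Remark 3.5.** Let $N=2$ and $\eta_1^{(n)}=\frac12+\frac14(-1)^nn^{-s}$. The hypotheses on the weights in [17] hold for every $s>0$. The condition of Theorem 3.2(i) holds exactly when $s>1/2$, and that of Theorem 3.2(ii) exactly when $s>1$.

Finite 2-variation does not imply $[\eta]<\infty$, as the classical lacunary example for Young integration shows. Put
$$a_k(t)=\sum_{j=1}^{k^2}2^{-j/2}\sin(2^{j+1}\pi t),$$
and let $\kappa_k$ be the corresponding cosine sum. These functions are uniformly bounded and uniformly $\frac12$-Hölder, while $\int_0^1\kappa_k\,da_k=\pi k^2$. Concatenate sufficiently fine samples of $a_k/(10k)$ on $[0,1]$ and add $1/2$. The resulting sequence has finite 2-variation by Lemma 2.1(i), but $[\eta_1]=\infty$.

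**Remark 3.6.** The counterexamples in Theorem 3.2 use the freedom to choose both $C$ and the holding times. We do not claim necessity for prescribed holding times, for $C=H$, or for the bound on $\sum_ih_i(x_n)$ in (3.6) taken alone.
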